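# An Optimal Clock for Temporal Difference Learning: The Role of the Trace of the Current State

Claude

*Autonomous unpublished manuscript*

## Abstract

Karandikar and Vidyasagar prove the convergence of a variant of $TD(\lambda)$ that updates only the current state, so that the eligibility trace is merely a random multiplier of the step size. We ask what this multiplier achieves. We show that, with $\lambda=1$ and a local clock, it is an exactly optimal step-size rule for every finite irreducible chain. Among all nonanticipating rules with a given sensitivity to biased measurements, none forgets its initial guess with a larger exponent. The optimal ratio of sensitivity to exponent is the Perron root of the matrix of discounted hitting probabilities.

The same rule brings the asymptotic mean-square error of the unaveraged iterate within a factor $\frac{27}{8}\min\{n,H\}$ of the efficient one, where $n$ is the number of states and $H$ is the effective horizon. Without the trace, both the local and the global clock lose a factor of order $H$ on a three-state chain, whatever the step-size sequence. When $n\ge H$, no rule based on the state trajectory improves our factor by more than an absolute constant in the worst case.

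## 1 Introduction and Literature Review

### 1.1 Literature Review

Temporal difference learning [20] estimates the value function of a Markov reward process from a trajectory $\{(X_t,R_t)\}$. Its one-step tabular form is

$$V_{t+1}=V_t+\alpha_t\,[R_t+\gamma V_t(X_{t+1})-V_t(X_t)]\,\mathbf e_{X_t},\tag{1}$$

where $\gamma\in(0,1)$ is the discount factor and $\mathbf e_j$ is the $j$-th unit vector. We write $H=1/(1-\gamma)$. Given a deterministic sequence $\{\beta_k\}$, a *global clock* takes $\alpha_t=\beta_{t+1}$. A *local clock* [3] takes $\alpha_t=\beta_{\nu_t}$, where $\nu_t=\#\{s\le t:X_s=X_t\}$.

In [11, Section 3.2], Karandikar and Vidyasagar study (1) with either step size multiplied by

$$z_t=\sum_{k=0}^t(\gamma\lambda)^k\,1\{X_{t-k}=X_t\}.\tag{2}$$

They call this algorithm $TD(\lambda)$. It differs from the classical algorithm of that name, which also updates previously visited states. Their convergence proof treats $\lambda<1$ and uses only the fact that $z_t$ lies between two positive constants. It therefore gives no reason to prefer any $\lambda$ to $\lambda=0$. They also suggest that local clocks should be faster than global ones. For differential TD learning, the two clocks can even differ in stability [1].

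The step size $1/\nu_t$ can require a time exponential in $H$ [7, 21]. Multiplying it by a constant of order $H$ repairs this [22], and suitable schedules give nearly minimax last iterates [13, 15]. Minimax guarantees do not, however, compare the error with the best error possible on the given chain. That benchmark [12, 14] is attained by going outside (1), through averaging [17] or a matrix gain [4]. Relative Q-learning [5] controls the dependence on $H$ by changing the fixed-point equation. For least squares, the last iterate under any scalar schedule is infinitely often suboptimal by nearly the condition number [8].

The ideas closest to ours come from three places. The link between mean eligibility traces and the resolvent of the chain underlies source traces [16] and expected traces [9], both of which update many states at once. Hutter and Legg [10] derive a learning rate from traces and visit counts, and evaluate it empirically. Van der Sluis [19] shows that scaling a positive definite matrix to unit diagonal minimizes its condition number to within a factor $n$. We know of no earlier result that identifies an optimal step-size rule for (1) on every chain.

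### 1.2 Contributions of the Paper

Enlarging all step sizes makes the initial guess fade faster, but it also increases the damage done by a temporary bias in the measurements. In Section 2 we determine this trade-off exactly, for every chain and over all nonanticipating rules. The optimum is attained by the algorithm of [11] at $\lambda=1$, the value excluded there. We then bound its mean-square error, component by component, in terms of the efficient error.

In Section 3 we compare the clocks. Measured by this trade-off, the local clock is at least as good as the global clock on every chain when $\lambda=1$, but not when $\lambda=0$. On a long stable queue, the trace improves the trade-off from order $H$ to $O(\log H)$. We also prove lower bounds on the mean-square error, and show how to tune the rule without knowing the chain.

## 2 Step-Size Rules and the Trace of the Current State

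### 2.1 Problem Set-Up

Let $\{X_t\}$ be an irreducible Markov chain on $[n]=\{1,\dots,n\}$, with transition matrix $A$ and stationary distribution $\pi$. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$, by $R_0,\dots,R_{t-1}$, and by any independent randomization. Given $\mathcal F_t$, the law of $(R_t,X_{t+1})$ depends only on $X_t$. Rewards are bounded, with conditional mean $r(X_t)$, and $V_0$ is deterministic.

The symbol $\|\cdot\|$ denotes the maximum norm or its induced matrix norm, and $\operatorname{spr}$ denotes the spectral radius. Inequalities between arrays are entrywise. Put

$$M=I-\gamma A,\qquad G=M^{-1},\qquad v^*=Gr.$$

With $T_j=\min\{t\ge0:X_t=j\}$, define the *hitting matrix* $F$ and its Perron root by

$$F_{ij}=E(\gamma^{T_j}\mid X_0=i)=G_{ij}/G_{jj},\qquad \rho=\operatorname{spr}(F).$$

A *rule* is any sequence of $\mathcal F_t$-measurable step sizes $\alpha_t\in[0,1]$. It may depend on $A$. It is *reward-blind* if it does not use the rewards. For $c>0$ and $\lambda\in[0,1]$, the *trace rule* is

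$$\alpha_t=\min\{1,\;c\,z_t/\nu_t\}.\tag{3}$$

This is the local-clock algorithm of [11] with $\beta_k=c/k$, apart from a truncation that acts only finitely often. Its global-clock version has $t+1$ in place of $\nu_t$.

Define $\hat M_t=\mathbf e_{X_t}(\mathbf e_{X_t}-\gamma\mathbf e_{X_{t+1}})^\top$ and

$$\Phi(u,t)=(I-\alpha_{u-1}\hat M_{u-1})\cdots(I-\alpha_t\hat M_t).$$

Each factor is nonnegative, with row sums in $[\gamma,1]$. Unrolling (1) gives

$$V_u=\Phi(u,0)V_0+\sum_{s<u}\Phi(u,s+1)\,\mathbf e_{X_s}\alpha_sR_s.\tag{4}$$

Thus the weight of the initial guess, and the weight of the rewards collected at $j$ during $[t,u)$, are

$$b_u=\Phi(u,0)\mathbf 1>0,\qquad W_{ij}(t,u)=\sum_{s=t}^{u-1}\Phi(u,s+1)_{ij}\,\alpha_s1\{X_s=j\}.$$

A rule has *exponent* $\kappa$ if $\log b_t(i)/\log t\to-\kappa$ almost surely for every $i$. For a reward-blind rule, $b_t$ is exactly the difference between the runs started at $V_0+\mathbf 1$ and at $V_0$.

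A rule has *sensitivity at most $m$* if, for every $\varepsilon>0$ and every $j$,

$$\limsup_{t\to\infty}\max_iW_{ij}(t,\lfloor e^\varepsilon t\rfloor)\le m\,\varepsilon\,G_{jj}\quad\text{a.s.}\tag{5}$$

To interpret this, note that a permanent unit bias at $j$ moves $v^*$ by $\|G\mathbf e_j\|=G_{jj}$. Condition (5) says that a bias present during a small final fraction $\varepsilon$ of the run does at most a fraction $m\varepsilon$ of that damage. Weighting all the rewards at $j$ equally would give $m=1$.

We study two questions.

**(Q1)** What is the largest exponent compatible with a given sensitivity, and which rule attains it?

**(Q2)** How close is the error of that rule to the efficient error?

For (Q2), put

$$\sigma_j^2=\operatorname{Var}(R_t+\gamma v^*(X_{t+1})\mid X_t=j),\qquad \zeta_i^*=\Big(\sum_jG_{ij}^2\,\sigma_j^2/\pi_j\Big)^{1/2}.$$

The number $(\zeta_i^*)^2$ is the usual efficient asymptotic variance, attained by averaging [14, 17]. We use it only as a benchmark.

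### 2.2 Assumptions and Theorem Statements

Call a sequence of events *negligible* if its probabilities are $O(t^{-k})$ for every $k$. The following assumption is not needed for the bounds that apply to all rules.

**(S)** There are a constant $C$, *gains* $d_j>0$ and numbers $\chi_j$ such that, for all $j$ and all $\delta>0$, the following events are negligible:

$$t\alpha_t>C,\qquad \Big|\frac1t\sum_{s<t}s\alpha_s1\{X_s=j\}-d_j\Big|>\delta,\qquad \Big|\frac1t\sum_{s<t}(s\alpha_s)^21\{X_s=j\}-\frac{\chi_jd_j^2}{\pi_j}\Big|>\delta.$$

Under (S) we write $D=\operatorname{diag}(d_j)$.

**Theorem 1.**

*(a) Every rule with sensitivity at most $m$ satisfies*

$$\liminf_{t\to\infty}\frac{\log b_t(i)}{\log t}\ge-\frac m\rho\quad\text{a.s., for all } i.$$

*(b) A rule satisfying (S) has least sensitivity $m=\max_jd_j/G_{jj}$ and exponent $\kappa=1/\operatorname{spr}(GD^{-1})$. It attains $\kappa=m/\rho$ if and only if $d_j$ is proportional to $G_{jj}$.*

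*(c) The trace rule (3) with $\lambda=1$ has sensitivity $c$ and exponent $c/\rho$. Hence it attains the bound in (a) on every chain.*

A norm is *monotone* if it is a nondecreasing function of the absolute values of the components.

**Theorem 2.** *Use the trace rule (3) with $\lambda=1$ and $c>\rho/2$. Then the limits $\zeta_i^2=\lim_t t\,E(V_t(i)-v^*(i))^2$ exist, and*

$$\zeta\le\sqrt c\,\Big(I-\frac F{2c}\Big)^{-1}\zeta^*.\tag{6}$$

*In particular, let $\|\cdot\|_*$ be a monotone norm, let $N\ge\|F\|_*$, and take $c=3N/2$. Then*

$$\|\zeta\|_*^2\le\tfrac{27}8\,N\,\|\zeta^*\|_*^2.\tag{7}$$

For the maximum norm, $N=\min\{n,H\}$ is always admissible, by Lemma 3 below. For the norm $\max_i|x_i|/\phi_i$, where $\phi$ is the Perron vector of $F$, one can take $N=\rho$.

### 2.3 Two Preliminary Lemmas

Let $g_j(x)=\sum_{k\ge0}x^k(A^k)_{jj}$, so that $g_j(\gamma)=G_{jj}$.

**Lemma 1.** *The trace rule satisfies (S) with $d_j=c\,g_j(\gamma\lambda)$ and $\chi_j\le2$. Its global-clock version satisfies (S) with $d_j=c\,\pi_jg_j(\gamma\lambda)$.*

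*Proof.* Put $x=\gamma\lambda$. For the stationary chain and $0\le k\le l$,

$$P(X_{t-l}=X_{t-k}=j\mid X_t=j)=(A^{l-k})_{jj}(A^k)_{jj}.$$

Hence, given $X_t=j$, the stationary version of $z_t$ has mean $g_j(x)$ and second moment

$$g_j(x^2)\,(2g_j(x)-1)\le2g_j(x)^2.$$

On a finite irreducible chain, the time average of a function of finitely many consecutive states misses its stationary mean by $\delta$ with exponentially small probability. Truncating (2) at lag $k$ changes it by at most $H\gamma^k$, and $z_t\le H$. So the same concentration holds for the averages of $z_s1\{X_s=j\}$ and $z_s^21\{X_s=j\}$.

Outside a negligible event, all visit frequencies are within $\delta$ of $\pi$ throughout $[t^{1/4},t]$. Times before $t^{1/4}$ contribute $O(t^{-1/4})$ to the averages in (S). We may therefore replace $s/\nu_s$ by $1/\pi_j$ on $\{X_s=j\}$, which gives the first claim. For the global clock, the corresponding factor is $s/(s+1)\to1$. ∎

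Let $\bar M_t=E(\hat M_t\mid\mathcal F_t)=\mathbf e_{X_t}\mathbf e_{X_t}^\top M$. Define $\Psi(u,t)$ like $\Phi(u,t)$, with $\bar M$ in place of $\hat M$. It too is substochastic. Since $\|\hat M_l\|\le2$, expanding the product shows that

$$\Big\|\Phi(u,s)-I+\sum_{l=s}^{u-1}\alpha_l\hat M_l\Big\|\le5a^2\quad\text{if } a=\sum_{l=s}^{u-1}\alpha_l\le1.\tag{8}$$

The same holds for $\Psi$ and $\bar M$. We write $y^{DM}=\exp((\log y)DM)$.

**Lemma 2.** *Assume (S), and fix $L>1$ and $\delta>0$. Outside a negligible event, for all $j$ and all $t\le s\le u\le Lt$,*

$$\Big|\sum_{l=s}^{u-1}\alpha_l1\{X_l=j\}-d_j\log\frac us\Big|\le\delta,\qquad \Big|t\sum_{l=s}^{u-1}\alpha_l^21\{X_l=j\}-\frac{\chi_jd_j^2}{\pi_j}\Big(\frac ts-\frac tu\Big)\Big|\le\delta,\tag{9}$$

$$\|\Psi(u,s)-(s/u)^{DM}\|\le\delta.\tag{10}$$

*Almost surely, for all large $t$, these bounds hold, and (10) also holds for $\Phi$.*

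*Proof.* Summation by parts, with a union bound over $[t,Lt]$, gives (9).

Cut $[s,u]$ into $O(1/\varepsilon)$ intervals of logarithmic length at most $\varepsilon$. Apply (8), and (9) with tolerance $\varepsilon^2$. On an interval of logarithmic length $h$, the product defining $\Psi$ is then $e^{-hDM}+O(\varepsilon^2)$. All these matrices have norm at most one, so the errors add up to $O(\varepsilon)$. This proves (10).

By the Borel–Cantelli lemma, the bounds eventually hold and $\sum\alpha_l^2<\infty$, almost surely. Hence the martingale $\sum\alpha_l(\hat M_l-\bar M_l)$ converges, and the same argument applies to $\Phi$. ∎

### 2.4 Proof of Theorem 1

**(a)** We may assume $m>0$. Put $d_j=mG_{jj}$ and $\kappa=m/\rho$, and let $\phi>0$ satisfy $F\phi=\rho\phi$. Multiplying by $M$ gives

$$(M\phi)_j=\kappa\phi_j/d_j.\tag{11}$$

Below, $\varepsilon$ is small, and $C$ denotes constants depending only on $A$, $\gamma$ and $m$.

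We first bound the step sizes. Keeping only the diagonal entries of the factors of $\Phi$,

$$W_{jj}(t,u)\ge1-\prod_{s=t}^{u-1}(1-\alpha_s1\{X_s=j\})\ge1-\exp\Big(-\sum_{s=t}^{u-1}\alpha_s1\{X_s=j\}\Big).$$

So (5) implies that, almost surely, for all large $t$,

$$\sum_{t\le s<\lfloor e^\varepsilon t\rfloor}\alpha_s1\{X_s=j\}\le d_j\varepsilon+C\varepsilon^2.\tag{12}$$

Applying this along a sequence $\varepsilon\to0$ also shows that $\alpha_t\to0$ almost surely.

Now fix $\varepsilon$ and a large integer $t_0$, and let $t_{k+1}=\lfloor e^\varepsilon t_k\rfloor$. Then $(\log t_k)/k\to\varepsilon$. Define

$$\eta_k=\sum_{s=t_k}^{t_{k+1}-1}\alpha_s(\hat M_s-\bar M_s)\phi.$$

By (8), (11) and (12), for all large $k$ we have $\|\eta_k\|\le C\varepsilon$ and

$$\Phi(t_{k+1},t_k)\phi\ge(1-\kappa\varepsilon-C\varepsilon^2-C\|\eta_k\|)\,\phi.\tag{13}$$

We claim that $K^{-1}\sum_{k<K}\|\eta_k\|\to0$ almost surely. Given $\delta>0$, let $\eta_k'$ retain only the terms of $\eta_k$ for which $\alpha_s\le\delta$ and $\sum_{l=t_k}^s\alpha_l\le1$. Then $\eta_k'=\eta_k$ for all large $k$. The $\eta_k'$ are uniformly bounded. Since both restrictions are $\mathcal F_s$-measurable, orthogonality of martingale differences gives

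$$E(\|\eta_k'\|^2\mid\mathcal F_{t_k})\le C\delta.$$

Apply the strong law for bounded martingale differences to $\|\eta_k'\|-E(\|\eta_k'\|\mid\mathcal F_{t_k})$. It shows that the upper limit of the averages is at most $C\sqrt\delta$. Letting $\delta\to0$ proves the claim.

Each $b_{t_k}$ dominates a positive multiple of $\phi$. Iterating (13), and using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we obtain

$$\log b_{t_K}(i)\ge-K(\kappa\varepsilon+C\varepsilon^2)-o(K).$$

For $t_K\le t<t_{K+1}$, the inequality $b_{s+1}\ge(1-\alpha_s)b_s$ and (12) give $b_t\ge(1-C\varepsilon)b_{t_K}$. So the lower limit in (a) is at least $-\kappa-C\varepsilon$. Now let $\varepsilon\to0$.

**(b)** Let $\phi>0$ be the Perron vector of $GD^{-1}$. Then $DM\phi=\kappa\phi$ with $\kappa=1/\operatorname{spr}(GD^{-1})$. By Lemma 2, almost surely,

$$\Phi(u,t)\phi=(t/u)^\kappa\phi+o(1)\quad\text{uniformly for } t\le u\le2t.$$

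Iterating over dyadic intervals, and using the nonnegativity of $\Phi$, shows that the exponent is $\kappa$.

Lemma 2 also gives

$$W_{ij}(t,\lfloor e^\varepsilon t\rfloor)\to d_j\int_0^\varepsilon(e^{-xDM})_{ij}\,dx.$$

This limit is at most $d_j\varepsilon$, and for $i=j$ it is asymptotic to $d_j\varepsilon$ as $\varepsilon\to0$. Hence the least sensitivity is $m=\max_jd_j/G_{jj}$.

Finally, $m/\kappa=\operatorname{spr}(mGD^{-1})$ and $mGD^{-1}\ge F>0$. The Perron root of a positive matrix is strictly increasing in each entry. So $m/\kappa=\rho$ exactly when $d_j=mG_{jj}$ for all $j$.

**(c)** This follows from (b) and Lemma 1. ∎

### 2.5 Proof of Theorem 2

Here $d_j=cG_{jj}$ and $\kappa=c/\rho>1/2$. The first two steps derive a covariance formula of the standard type [2, 4]. We include them because our step sizes depend on the whole past.

**Step 1: a moment bound.** Let $\theta_t=V_t-v^*$. Since $\alpha_t\in[0,1]$ and the rewards are bounded, $\theta_t$ is bounded by a constant. Moreover,

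$$\theta_{s+1}=(I-\alpha_s\bar M_s)\theta_s+\alpha_s\xi_{s+1}\mathbf e_{X_s},$$

where $\xi_{s+1}$ is $R_s+\gamma V_s(X_{s+1})$ minus its conditional mean. Fix $t$ and put $Y_u=\sum_{s=t}^{u-1}\alpha_s\xi_{s+1}\mathbf e_{X_s}$. Unrolling the recursion for $\theta_u-Y_u$ gives

$$\theta_u=\Psi(u,t)\theta_t+Y_u-\sum_{s=t}^{u-1}\Psi(u,s+1)\,\alpha_s\bar M_sY_s.\tag{14}$$

For fixed $L$, Burkholder's inequality and (S) show that $\max_{u\le Lt}\|Y_u\|$ is $O(t^{-1/2})$ in $L^4$.

Since $e^{-xDM}$ is nonnegative and $e^{-xDM}\phi=e^{-\kappa x}\phi$, we have $\|L^{-DM}\|\le CL^{-\kappa}$. Choose an integer $L$ for which this is at most $L^{-1/2}/4$, and write $h_t=(E\|\theta_t\|^4)^{1/4}$. Negligible events do not matter, because $\theta$ is bounded. So (14) and Lemma 2 give

$$h_{Lt}\le\tfrac12L^{-1/2}h_t+O(t^{-1/2}),\qquad h_u\le h_t+O(t^{-1/2})\quad(t\le u\le Lt).$$

Therefore $h_t=O(t^{-1/2})$. In particular, $\theta_t\to0$ almost surely.

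**Step 2: the limiting covariance.** Now let $L$ be arbitrary, put $t=\lceil T/L\rceil$, and consider $\sqrt T\,Y_{\lceil yT\rceil}$ for $y\in[1/L,1]$. Its increments are bounded by $C\sqrt T\alpha_s$, whose maximum tends to zero in $L^2$. By (9) and Step 1, its predictable quadratic variation converges to

$$\int_{1/L}^y Q\,\frac{dw}{w^2},\qquad Q=\operatorname{diag}(\chi_jd_j^2\sigma_j^2/\pi_j).$$

Under these two conditions, the martingale functional central limit theorem [6, Theorem 7.1.4] gives weak convergence to the continuous Gaussian martingale $Z$ with this covariance. By (14) and Lemma 2,

$$\sqrt T\,(\theta_T-\Psi(T,t)\theta_t)\Rightarrow Z(1)-\int_{1/L}^1y^{DM}DM\,Z(y)\frac{dy}y=\int_{1/L}^1y^{DM}\,dZ(y).$$

The $L^2$ norm of $\sqrt T\,\Psi(T,t)\theta_t$ has upper limit $O(L^{1/2-\kappa})$. Letting $L\to\infty$ identifies the limit law of $\sqrt T\theta_T$, and Step 1 gives convergence of second moments. Substituting $y=e^{-x}$,

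$$\zeta_i^2=\sum_j\frac{\chi_j\sigma_j^2}{\pi_j}\int_0^\infty w_{ij}(x)^2\,dx,\qquad w(x)=e^{x/2}e^{-xDM}D.\tag{15}$$

**Step 3: comparison with the efficient error.** Since $GD^{-1}=F/c$ has spectral radius less than $2$,

$$K:=\big(M-\tfrac12D^{-1}\big)^{-1}=\Big(I-\frac F{2c}\Big)^{-1}G\ge G.$$

The tail integral of $w$ is

$$\bar w(x):=\int_x^\infty w=e^{x/2}e^{-xDM}K.$$

Both matrices in this product are nonnegative. Keeping one term of its $(i,j)$ entry gives

$$\bar w_{ij}(x)\ge e^{x/2}(e^{-xDM})_{ij}\,G_{jj}=w_{ij}(x)/c.$$

The last equality holds because the mean trace is exactly $G_{jj}$. It follows that

$$\int_0^\infty w_{ij}^2\le c\int_0^\infty w_{ij}\bar w_{ij}=\tfrac c2K_{ij}^2.$$

Since $\chi_j\le2$, (15) yields $\zeta_i^2\le c\sum_jK_{ij}^2\sigma_j^2/\pi_j$. Each row of $K$ is a nonnegative combination of the rows of $G$, with coefficients from $(I-F/(2c))^{-1}$. Minkowski's inequality therefore gives (6). For $c=3N/2$, the Neumann series gives $\|(I-F/(2c))^{-1}\|_*\le3/2$, and (7) follows. ∎

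## 3 Applications to the Choice of a Clock

### 3.1 A Result About the Hitting Matrix

**Lemma 3.** *For every chain, $\rho\le\|F\|\le\min\{n,H\}$. Suppose further that $A$ is reversible, and that every eigenvalue other than $1$ is at most $1-\omega$, where $0<\omega\le1$. Then*

$$G_{jj}\le\frac1\omega+H\pi_j,\qquad \rho\le\frac1\omega+\sum_j\min\{1,H\pi_j\}.$$

*Proof.* The hitting times $T_j$ are distinct nonnegative integers. So each row sum of $F$ is at most $1+\gamma+\dots+\gamma^{n-1}$.

In the reversible case, the matrix $S_{ij}=G_{ij}\sqrt{\pi_i/\pi_j}$ is symmetric. In the semidefinite order,

$$H\sqrt\pi\sqrt\pi^\top\preceq S\preceq H\sqrt\pi\sqrt\pi^\top+I/\omega.$$

This gives the bound on $G_{jj}$ and, together with $G\ge I$, shows that $G_{jj}\ge\max\{1,H\pi_j\}$. Now $F$ is similar to the matrix with entries $S_{ij}/\sqrt{G_{ii}G_{jj}}$. Hence $\rho\le1/\omega+\sum_jH\pi_j/G_{jj}$, which implies the claim. ∎

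### 3.2 Local Clocks Versus Global Clocks

Define the *cost* of a rule satisfying (S) to be $m/\kappa$. Rescaling the gains does not change it, and its least possible value is $\rho$. If the ratios $d_j/G_{jj}$ differ by at most a factor of two, Theorem 1(b) shows that the cost is at most $2\rho$. We draw four conclusions, taking $H\ge2$.

1. **For $\lambda=1$, the local clock is never worse than the global clock.** The global clock has gains $c\pi_jG_{jj}$, so it is strictly worse unless $\pi$ is uniform.

2. **For $\lambda=0$, the local clock can be much worse.** Its cost is $H/\min_jG_{jj}$. Take two states, with both rows of $A$ equal to $(1-1/H,\,1/H)$. Then $G_{jj}=1+\gamma H\pi_j\in[H\pi_j,2H\pi_j]$. The global clock costs at most $4$, whereas the local clock costs at least $H/2$.

3. **With a local clock, every $\lambda\in[\gamma,1]$ is optimal to within a factor of two.** If $\tau$ is the return time to $j$, then $1/g_j(x)=E(1-x^\tau)$. Since $1-\gamma^{2\tau}\le2(1-\gamma^\tau)$, we get $G_{jj}/2\le g_j(\gamma\lambda)\le G_{jj}$.

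4. **The trace also helps on large state spaces.** Consider the queue on $[n]$ that moves up with probability $p<1/2$ and down otherwise, staying put when a move is blocked. It is reversible, $\pi$ is geometric, and one can take $\omega=1-2\sqrt{p(1-p)}$. By Lemma 3, the trace rule with $\lambda=1$ costs $O_p(\log H)$, uniformly in $n$. Now let $n$ be so large that $\pi_n\le H^{-2}$, and take $\lambda=0$. The local clock costs at least $H/(1+1/\omega)$. The global clock costs at least $(\pi_1/G_{11})(G_{nn}/\pi_n)\ge\pi_1H$.

### 3.3 Lower Bounds on the Mean-Square Error

In this subsection the states are independent with law $\pi$, so that $G=I+\gamma H\mathbf 1\pi^\top$. In *problem $j$*, the reward is an independent fair sign at state $j$ and zero elsewhere, and $V_0=\mathbf 1$. Then $v^*=0$ and $\|\zeta^*\|^2=G_{jj}^2/\pi_j$. The *loss* of a rule in this problem is

$$\ell_j=\limsup_{t\to\infty}\frac{t\max_iEV_t(i)^2}{\|\zeta^*\|^2}.$$

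**Theorem 3.** *Let $H\ge2$.*

*(a) Let $n=3$ and $\pi=(1-H^{-1}-H^{-2},\,H^{-1},\,H^{-2})$. For every deterministic sequence $\beta_k\in[0,1]$, the recursion (1) with a local or a global clock has $\ell_2\ge H/240$.*

*(b) Let $n\ge H$ and let $\pi$ be uniform. Then every reward-blind rule has $\max_j\ell_j\ge H/160$.*

By Theorem 2, the trace rule achieves loss at most $81/8$ in (a) and at most $27H/8$ in (b). Taking $H=n$ in (b) shows that a factor of order $n$ cannot be avoided by reward-blind rules.

The proof uses the following lemma, which says that a small loss limits the total step size spent at a state.

**Lemma 4.** *If $\pi_j\le1/H$ and a reward-blind rule has $\ell_j<\infty$, then*

$$E\sum_{s<t}\alpha_s1\{X_s=j\}\le(20\ell_j+o(1))\log t.$$

*Proof.* Put $a_s=\alpha_s1\{X_s=j\}$, $q_0=1$ and $q_{s+1}=(1-a_s)^2q_s+a_s^2$. Then $0<q_s\le1$. Condition on the states and the randomization, and keep only the diagonal entries of the factors in (4). This gives $EV_s(j)^2\ge Eq_s$.

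For $q>0$, $a\in[0,1]$ and $q'=(1-a)^2q+a^2$, we claim that

$$a\le4q'+q+\log(q'/q).\tag{16}$$

Minimizing over $a$ gives $q'\ge q/(1+q)$, so $q+\log(q'/q)\ge0$. This proves (16) when $a\le4q'$. If $a>4q'$, then $a<1/4$ because $q'\ge a^2$. In that case

$$(1-a)^2q/q'=1-a^2/q'\le e^{-4a},$$

so $\log(q'/q)\ge4a+2\log(1-a)\ge a$. This proves the claim.

Sum (16) over the visits to $j$ before time $t$. Since $q_t\le q_0$, telescoping gives

$$\sum_{s<t}a_s\le5\sum_{s<t}q_s1\{X_s=j\}.$$

As $q_s$ is independent of $X_s$, the right side has mean at most

$$5\pi_j\sum_{s<t}EV_s(j)^2\le(5G_{jj}^2\ell_j+o(1))\log t.$$

Finally, $G_{jj}\le2$. ∎

*Proof of Theorem 3.* We may assume that the losses in question are finite. Then, for every $i$,

$$Eb_t(i)^2\le EV_t(i)^2=O(1/t).\tag{17}$$

**(a)** Let $B(t)=\sum_{k=1}^t\beta_k$. With a local clock, $\sum_{s<t}\alpha_s\le3B(t)$. The row sums of $I-\alpha_s\hat M_s$ are at least $1-\alpha_s/H\ge e^{-2\alpha_s/H}$. Hence $b_t(i)\ge e^{-6B(t)/H}$, and (17) forces

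$$B(t)\ge(H/12)\log t-O(1).$$

With probability tending to one, the step sizes used at state $2$ before time $t$ add up to at least $B(\lfloor\pi_2t/2\rfloor)$. Lemma 4 now gives $20\ell_2\ge H/12$.

With a global clock, independence of the states gives

$$Eb_t(3)\ge\prod_{k\le t}(1-\pi_3\beta_k)\ge e^{-2\pi_3B(t)}.$$

So (17) forces $B(t)\ge(H^2/4)\log t-O(1)$. The expected total step size at state $2$ is $B(t)/H$, and Lemma 4 gives $20\ell_2\ge H/4$.

**(b)** The rule uses the same step sizes in all $n$ problems. Let $U_t=\sum_ib_t(i)^{-H}$. By the convexity of $x\mapsto x^{-H}$,

$$b_{t+1}(X_t)^{-H}\le(1-\alpha_t)\,b_t(X_t)^{-H}+\alpha_t\gamma^{-H}b_t(X_{t+1})^{-H}.$$

Since $\gamma^{-H}\le4$ and $X_{t+1}$ is uniform given $\mathcal F_t$, we have

$$E(U_{t+1}\mid\mathcal F_t)\le(1+4\alpha_t/n)\,U_t.$$

Jensen's inequality and Lemma 4 give

$$E\log U_t\le\log n+\frac4nE\sum_{s<t}\alpha_s\le\big(80\max_j\ell_j+o(1)\big)\log t.$$

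On the other hand, Jensen's inequality and (17) give

$$E\log U_t\ge-H\,E\log b_t(1)\ge(H/2)\log t-O(1).$$

Comparing the two bounds completes the proof. ∎

### 3.4 Choosing the Constant Without Knowing the Chain

The choice $c=\frac32\min\{n,H\}$ is always available. A constant that is never larger can be learned from the trajectory.

Let $y_t=\sum_i\gamma^{\,t-\tau_t(i)}$, where $\tau_t(i)$ is the last visit to $i$ up to time $t$, and unvisited states are omitted. Let $N_t$ be the largest, over visited states $j$, of the average of $y_s$ over the visits to $j$ so far. Use (3) with $\lambda=1$ and with $3N_t/2$ in place of $c$.

Put $\mu_i=\pi_i/G_{ii}$. The reversed chain has resolvent entries $\tilde G_{ji}=\pi_iG_{ij}/\pi_j$. So, in stationarity,

$$E(y_t\mid X_t=j)=\sum_i\tilde G_{ji}/G_{ii}=\sum_i\mu_iF_{ij}/\mu_j.$$

The maximum $N$ of these numbers is the norm of $F$ induced by $\|x\|_*=\sum_i\mu_i|x_i|$. Hence $N\ge\rho$. Also $N\le\min\{n,H\}$, because $y_t$ obeys this bound.

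The truncation argument of Lemma 1 shows that $\{|N_t-N|>\delta\}$ is negligible. The rule therefore satisfies (S), with $d_j=\frac32NG_{jj}$ and $\chi_j\le2$. These are the only properties of the trace rule used in Sections 2.4 and 2.5. So this rule, which has no tuning parameter, has the optimal cost $\rho$ and satisfies (7) in the norm $\|\cdot\|_*$.

## 4 Conclusions and Future Work

The trace of the current state estimates the diagonal of the resolvent of the chain. Combined with a local clock, it gives the best possible trade-off between forgetting and sensitivity on every finite irreducible chain. It also keeps the mean-square error within a factor of the efficient error that is bounded independently of the horizon. Neither clock can do this alone.

Our results are asymptotic, and they concern what step sizes can achieve within (1). Averaging, which is not of this form, attains the efficient error exactly. Optimality in mean square is proved only in the worst case and up to a constant, not for each chain. Finite-time bounds remain to be found. So does an analogue for the batch $Q$-learning algorithm of [11], where the simulations follow fixed actions while the relevant resolvent belongs to an optimal policy [18].
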